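# Projection Selection from Exponentially Large Pools: A Ridge Barrier for Randomly-Projected Linear Discriminants, and Where It Breaks

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of randomly-projected linear discriminants may screen its members, taking each to be the best of $B$ Gaussian projections of dimension $d$ under a criterion such as training error. We analyze this step for pools that can be exponentially large in the data dimension $p$, or larger. The setting is two Gaussian classes with a common well-conditioned covariance, a ratio of dimension to sample size with a finite positive limit other than one, and a fixed number of members.

First, when $d=o(p)$, no criterion computed from a candidate's training scores, and no pool size, lets a vote among the members asymptotically beat tuned ridge-regularized LDA. This barrier also holds for proportional $d$ if $\log B=o(p)$, and it extends from votes to all combiners if $\log B=O(p)$. Second, these orders are sharp. For every $\kappa>0$ there are a model and a criterion, with $d\le\kappa p$ and $B\le e^{\kappa p}$, for which the averaged ensemble strictly beats every ridge rule. Third, for selection by the Fisher ratio with $d+\log B$ of order $p$, we find the limiting law of the ensemble and an explicit exchange rate between pool size and projection dimension.

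**Keywords:** linear discriminant analysis, random projection, projection selection, classification ensembles, large deviations

## 1. Introduction

Linear Discriminant Analysis (LDA) needs regularization when the dimension is comparable to the sample size. Regularized LDA (R-LDA) adds a ridge term to the sample covariance. Randomly-projected LDA (RP-LDA) instead fits the discriminant in several random subspaces and combines the results (Marzetta et al., 2011; Durrant and Kabán, 2015). Without selection, averaging RP-LDA discriminants reproduces R-LDA asymptotically (Niyazi et al., 2020). Similar equivalences hold for sketched regression (LeJeune et al., 2022; Patil and LeJeune, 2023).

Selecting good projections is the natural way to try to do better. Peressutti et al. (2015) keep projections whose training error passes a threshold. Cannings and Samworth (2017) keep the best projection from each of several pools. Their risk bound has one term that decreases with the pool size $B$ and another of order $\sqrt{(\log B)/n}$, so it does not identify the limiting error for exponential pools.

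Niyazi et al. (2024) ask whether selection matters at all. They show that, for a fixed number of projections of proportional dimension, equal weighting of the discriminants is asymptotically optimal. In that regime, however, the candidates are asymptotically indistinguishable. A large pool contains atypical projections, and selection then becomes a non-convex learning procedure. For smooth convex losses, Mai and Liao (2019) show that tuned R-LDA is optimal. Training error falls outside that theory, and even the replica-symmetric prediction for it can fail (Gardner and Derrida, 1988).

This paper treats large pools, under the conditions of Section 3 and with a fixed number of members. Its findings are as follows.

- **A barrier for all pool sizes.** If $d=o(p)$, every member selected by a given function of the training scores is a multiple of one common ridge direction plus uninformative noise. No vote then beats tuned R-LDA, and no combiner does if $\log B=O(p)$. The barrier also holds in the simpler case $\log B=o(p)$ (Theorem 2).
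- **The barrier can be broken.** When $d$ and $\log B$ are both proportional to $p$, there are models and criteria for which selection beats tuned R-LDA. The proportionality constants can be arbitrarily small (Theorem 3).
- **An exchange rate.** If $d+\log B$ is of order $p$, selection by the Fisher ratio acts as an explicit increase of the projection dimension (Theorem 4).

To our knowledge, these are the first exact asymptotic results for selection from exponential pools. The proof of the barrier never computes the optimum of the selection problem. It uses a symmetry of the data given its sufficient statistics, through an integration by parts of Schwinger–Dyson type. It also adapts the idea of Aizenman and Wehr (1990) that random perturbations prevent phase coexistence.

Section 2 defines the classifiers, Section 3 states the theorems, Section 4 draws consequences for design, and Section 5 concludes. The main proofs are in the appendices.

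We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $P_V$ for the orthogonal projection onto $V$. The uniform probability measure on a unit sphere is $\mathsf U$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. The relation $a\asymp b$ means $cb\le a\le Cb$.

## 2. Problem Formulation

This section defines the data model, the selection procedure and the benchmark.

### 2.1 Classification Setting

Class $i\in\{0,1\}$ has law $\mathcal N(\mu_i,\Sigma)$ on $\mathbb R^p$ and prior probability $\pi_i$. The independent training points $x_1,\dots,x_n$ include $n_i$ from class $i$. Let $\hat\mu_i$ be the sample means and $\hat\Sigma$ the pooled sample covariance. Put
$$\mu=\mu_1-\mu_0,\qquad \hat\mu=\hat\mu_1-\hat\mu_0,\qquad \bar x=(\hat\mu_0+\hat\mu_1)/2 .$$
The test error $\mathrm{Err}$ is always conditional on the training data and the projections.

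### 2.2 Ensembles with Projection Selection

A $d\times p$ matrix $R$ with independent standard Gaussian entries gives the *candidate*
$$w=R^T(R\hat\Sigma R^T)^{-1}R\hat\mu,\qquad W(x)=w\cdot(x-\bar x)+\log(n_1/n_0).$$
The vector $w$ maximizes the Fisher ratio $J(w)=(w\cdot\hat\mu)^2/w^T\hat\Sigma w$ over the row space of $R$.

**Definition 1** *A score criterion is a measurable real function $\ell$ of the training scores $(W(x_1),\dots,W(x_n))$. The function may depend on $n$, the labels and the true parameters, but not otherwise on the data.*

Training error, empirical AUC, empirical margin losses and $-J$ are all score criteria. We draw $M$ independent pools of $B$ candidates. From each pool we keep a minimizer of $\ell$, breaking ties at random. This gives the *members* $w_1,\dots,w_M$, with discriminants $W_1,\dots,W_M$.

A *discriminant rule* classifies $x$ by any function of $(W_k(x))_{k\le M}$. A *vote rule* uses any function of the indicators $\mathbb 1\{W_k(x)>t_k\}$. The functions and thresholds may depend on the data, the projections and the true parameters. The classifier of Cannings and Samworth (2017), with LDA members selected by training error, is a vote rule.

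### 2.3 The Ridge Benchmark

For $\gamma>0$, define
$$m_\gamma=(\hat\Sigma+\gamma I)^{-1}\hat\mu,\qquad \mathrm{df}(\gamma)=\operatorname{tr}\hat\Sigma(\hat\Sigma+\gamma I)^{-1},\qquad \Delta(w)=\frac{w\cdot\mu}{\sqrt{w^T\Sigma w}} .$$
Let $\mathcal E(\Delta)$ be the Bayes error for two unit-variance normal laws at distance $\Delta$, with priors $\pi_0,\pi_1$. The infimum of the R-LDA error over ridge parameters and thresholds is
$$\mathrm{Err}_{\rm R}=\mathcal E\Big(\sup_{\gamma>0}\Delta(m_\gamma)_+\Big).$$

## 3. Asymptotic Results

The number of members $M$ is fixed, and $n\to\infty$ under the following conditions:

(a) $p/n\to c_*\in(0,\infty)\setminus\{1\}$;

(b) $n_i/n\to\pi_i\in(0,1)$;

(c) $d\ge1$ and $\limsup d/\min(n,p)<1$;

(d) $|\mu|$ is bounded, and the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$.

### 3.1 The Ridge Barrier

**Theorem 2** *(Ridge barrier) Assume (a) to (d) and $\min(d,\log B)=o(p)$. For every score criterion and every vote rule,*
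$$\mathrm{Err}\ge \mathrm{Err}_{\rm R}-o_P(1).$$
*If also $\log B=O(p)$, the same holds for every discriminant rule.*

**Proof** See Appendix B. ■

When $d=o(p)$, the first assertion puts no restriction on $B$. The criterion need not be convex, continuous or additive over the sample.

### 3.2 Breaking the Barrier

The $o(p)$ hypothesis of Theorem 2 cannot be replaced by a small universal multiple of $p$.

**Theorem 3** *(Selection can beat tuned R-LDA) For every $\kappa>0$ there exist a sequence of models satisfying (a) to (d), a score criterion, sizes $d\le\kappa p$ and $B\le e^{\kappa p}$, an integer $M$ and a constant $g>0$ with the following property. The rule $\mathbb 1\{\sum_kW_k(x)>0\}$ satisfies*
$$\mathrm{Err}\le\mathrm{Err}_{\rm R}-g$$
*with probability tending to one.*

**Proof** See Appendix C. ■

The criterion uses the gap between the class means of the scores, measured on the whole sample and on half of it. The condition number of $\Sigma$ is fixed in $n$ but grows as $\kappa$ decreases. The ensemble exceeds the best ridge value of $\Delta^2$ by a factor close to $25/24$.

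### 3.3 The Exchange Rate Between Pool Size and Dimension

Let $\gamma_d$ solve $\mathrm{df}(\gamma_d)=d$. This is the ridge parameter of the ensemble without selection. Define
$$\varphi(\gamma)=\log\det(I+\hat\Sigma/\gamma)+d\log\gamma,\qquad \mathcal I(\gamma)=\frac{\varphi(\gamma)-\varphi(\gamma_d)}2=\frac12\int_\gamma^{\gamma_d}\frac{\mathrm{df}(s)-d}{s}\,ds .$$

**Theorem 4** *(Selection by the Fisher ratio) Assume (a) to (d), $\ell=-J$ and $d+\log B\asymp p$. Let $\gamma_*\le\gamma_d$ solve*
$$\mathcal I(\gamma_*)=\log B,\tag{1}$$
*and put $m=m_{\gamma_*}$ and $d_*=\mathrm{df}(\gamma_*)$. Given the data and the projections, for $x$ in class $i$ the vector $(W_k(x))_{k\le M}$ is Gaussian. Up to $o_P(1)$, each coordinate has mean $m\cdot(\mu_i-\bar x)+\log(n_1/n_0)$, and the covariance matrix is*
$$(m^T\Sigma m)\,\mathbf 1\mathbf 1^T+\sigma_*^2I_M,\qquad \sigma_*^2=\frac{\gamma_*|m|^2}{(1-d/n)(1-d_*/n)} .\tag{2}$$

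**Proof** See Appendix D. ■

For $B=1$, this has the form found by Niyazi et al. (2024). Both $\gamma_*$ and $\sigma_*^2$ can be computed from the training data, and $\gamma_*$ does not depend on $\hat\mu$.

## 4. Consequences for Ensemble Design

In the regime of Theorem 4, selection in dimension $d$ targets the same ridge rule as no selection in dimension $d_*$. It also multiplies the projection variance of that unselected ensemble by $(1-d_*/n)/(1-d/n)\le1$. The price, given by (1), is an exponential pool for any proportional gain in dimension.

The proof conditions on the data, so $B$ may be computed from $\hat\Sigma$. For fixed $\gamma>0$, the choice
$$d=1,\qquad B=\big\lceil\det(I+\hat\Sigma/\gamma)^{1/2}\big\rceil$$
gives $\gamma_*\to\gamma$. Selection among one-dimensional projections, followed by averaging with large $M$, therefore approximates every ridge rule. For threshold selection there is an exact counterpart.

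**Proposition 5** *Let $d=1$, $n_0=n_1$ and $\hat\mu\ne0$. Keep a candidate when $J(w)>\hat\mu\cdot m_\gamma$. Then a kept candidate votes for class 1 at $x$ with probability above $1/2$ if and only if $m_\gamma\cdot(x-\bar x)>0$.*

**Proof** The matrix $A=\hat\Sigma-\hat\mu\hat\mu^T/(\hat\mu\cdot m_\gamma)$ satisfies $Am_\gamma=-\gamma m_\gamma$ and has no other negative eigenvalue. A kept direction is uniform on the half of the cone $\{u^TAu<0\}$ that contains $m_\gamma$. This open half-cone is invariant under negating the component orthogonal to $m_\gamma$. ■

## 5. Conclusion and Limitations

For Gaussian classes and a fixed number of voting members, score-based selection can improve asymptotically on tuned R-LDA only if neither $d$ nor $\log B$ is $o(p)$. When both are proportional to $p$, an averaged ensemble sometimes does improve on it, while Fisher selection stays on the ridge path.

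We do not treat growing $M$, which matters when $d$ and $\log B$ are both small. Leave-one-out criteria, other base classifiers and axis-aligned projections are also not covered. The criterion in Theorem 3 is built for the purpose, and its gain in error is small. We do not know whether training error itself can break the barrier.

## Appendix A. The Law of a Single Candidate

This appendix derives an exact density for one candidate and the resulting large-deviation estimates.

### A.1 Preliminaries

Write $S=\hat\Sigma=YY^T/(n-2)$, where $Y$ has independent $\mathcal N(0,\Sigma)$ columns and is independent of $\hat\mu$. The training scores are a fixed affine function of $(w\cdot\hat\mu,Y^Tw)$. Put
$$e=\hat\mu/|\hat\mu|,\qquad \mathcal S=\operatorname{range}(S+\hat\mu\hat\mu^T),\qquad r=\dim\mathcal S,\qquad E=\mathcal S\cap e^\perp,\qquad \Pi=I-ee^T .$$

Call the data *regular* if $|\hat\mu|\asymp1$ and all nonzero eigenvalues of $S$ and $S+\hat\mu\hat\mu^T$ are $\asymp1$. Then $x^TSx\asymp|x|^2$ on $E$.

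Regularity holds with probability tending to one. For $S$, this follows from the standard bounds on Gaussian singular values (Davidson and Szarek, 2001). The vector $\hat\mu$ has covariance of order $\Sigma/n$ and is independent of $S$. Hence its norm is $\asymp1$, and so is the norm of its projection on $\ker S$ when $c_*>1$. We assume regularity from now on, and write $\mathsf P$ for the law of one candidate given the data.

Split $R=[R_1,R_2]$ along $\mathcal S\oplus\mathcal S^\perp$. Then $P_{\mathcal S}w$ is the candidate defined by the row space $V_1$ of $R_1$, which is uniform in $\mathcal S$. The scores depend only on $V_1$. Given $V_1$,
$$P_{\mathcal S^\perp}w/|P_{\mathcal S}w|\ \text{ is isotropic in }\mathcal S^\perp\text{, with norm at most }C\text{ with probability }1-o(1).\tag{3}$$
Indeed, $w=R^Ta$ with $a$ a function of $R_1$. The least singular value of $R_1$ is independent of $V_1$ and exceeds $c\sqrt r$ with high probability. Since selection sees only $V_1$, (3) also holds for members.

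For a uniform $d$-dimensional subspace $V\subset\mathbb R^k$ and a fixed unit vector $x$, the variable $|P_Vx|^2$ is $\mathrm{Beta}(d/2,(k-d)/2)$. Hence
$$\Pr(\operatorname{dist}(x,V)\le\eta)\le C^k\eta^{k-d},\qquad \Pr(|P_Vx|\le\eta)\le C^k\eta^{d}.\tag{4}$$

Finally, $\mathrm{df}$ has derivative $\asymp p$ with respect to $\beta=1/\gamma$ on bounded intervals. Therefore $\gamma_d\asymp p/d$. On such intervals, $d\mathcal I/d\beta=(\mathrm{df}-d)/(2\beta)$ has the sign of $\beta-1/\gamma_d$, and
$$|d\mathcal I/d\beta|\ge cp\,|\beta-1/\gamma_d| .\tag{5}$$

### A.2 The Exact Density

For a unit vector $u$ with $u\cdot\hat\mu>0$, put $w=u\,(u\cdot\hat\mu)/u^TSu$ and $\varrho=\hat\mu-Sw$. Note that $\varrho\perp u$. The following is a Kac–Rice formula.

**Lemma 6** *Let $V$ be a uniform $d$-dimensional subspace of $\mathbb R^p$ or of $\mathcal S$, and let $k$ be the ambient dimension. Let $u$ be the direction of its candidate. For measurable $f\ge0$,*
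$$\mathbb E f(u,V)=c_{k,d}\int_{u\cdot\hat\mu>0}\Big(\frac{|w|}{|\varrho|}\Big)^{d-1}\mathbb E_{V'}\big[D\,f(u,\mathbb Ru\oplus V')\big]\,\mathsf U(du).$$
*Here $V'$ is a uniform $(d-1)$-dimensional subspace of $\{u,\varrho\}^\perp$, and $D$ is the determinant on $V'$ of the form $x^TSx-(x^TSu)^2/u^TSu$. The constant is $c_{k,d}=|\mathbb S^{d-1}||\mathbb S^{k-d-1}|/|\mathbb S^{k-2}|$.*

**Proof** It suffices to take $f$ continuous and compactly supported where $u\cdot\hat\mu>0$, $\varrho\neq0$ and $S$ is positive definite on $V$. For a radial approximate identity $K_\epsilon$ in dimension $d$,
$$f(u,V)=\lim_{\epsilon\to0}\int_VK_\epsilon\big(P_V(\hat\mu-Sx)\big)\det(S|_V)\,f(x/|x|,V)\,dx .$$
Use polar coordinates $x=\rho u$, which contribute $|\mathbb S^{d-1}|\rho^{d-1}d\rho$, and average over $V$. Then $u$ has law $\mathsf U$, and $V=\mathbb Ru\oplus V'$ with $V'$ uniform in $u^\perp$.

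The component of the kernel's argument along $u$ is $u\cdot\hat\mu-\rho\,u^TSu$. In the limit it fixes $\rho=|w|$ and contributes $1/u^TSu$. The remaining component is then $P_{V'}\varrho$. Its density at zero is $|\varrho|^{-(d-1)}|\mathbb S^{k-d-1}|/|\mathbb S^{k-2}|$, and conditioning it to vanish makes $V'$ uniform in $\{u,\varrho\}^\perp$. Finally, $\det(S|_V)=D\,u^TSu$. ■

**Lemma 7** *(i) In $\mathcal S$, we have $c^d\le D\le C^d$. The density of $u$ with respect to $\mathsf U$ is $e^{O(d)}j(u)$, where $j$ depends only on $J(u)$ and the sign of $u\cdot\hat\mu$.*

*(ii) In $\mathbb R^p$, uniformly in $u$, we have $c_{p,d}\,\mathbb E_{V'}D=p^{O(1)}\binom pd^{-1/2}e^{\varphi(\gamma_d)}$.*

**Proof** (i) For a unit vector $x\in V'$, the form equals $x'^TSx'$ with $x'=x-u\,(x^TSu)/u^TSu$. Since $x\perp\varrho$, we have $x'\in E$, and $|x'|\ge1$. The form therefore lies in $[c,C]$.

Let $v=u/(u\cdot e)$. Let $v_1$ minimize $v^TSv$ on $e+E$, and put $a^2=v^TSv-v_1^TSv_1$, which is a function of $J(u)$. Then $|v-v_1|\asymp|\Pi Sv|\asymp a$ and $|v|\asymp1+a$. Also
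$$|w|/|\varrho|=|v|\big/\big|(v^TSv)e-Sv\big| .$$
The vector in the denominator has component $-\Pi Sv$ in $E$ and component $(v-e)\cdot\Pi Sv=a^2+O(a)$ along $e$. Its norm is $\asymp a(1+a)$. Hence $|w|/|\varrho|\asymp1/a$.

(ii) Let $\mathsf e_k$ be the $k$th elementary symmetric polynomial. Then $\mathbb E_{V'}D$ is $\mathsf e_{d-1}$ of the eigenvalues of the form on $\{u,\varrho\}^\perp$, divided by $\binom{p-2}{d-1}$. These eigenvalues interlace those of $S$ with an index shift of at most three.

By regularity and (c), deleting three eigenvalues or changing the degree by one alters $\mathsf e_{d-1}$ by a factor $p^{O(1)}$. Thus $\mathbb E_{V'}D=p^{O(1)}\mathsf e_d(S)/\binom pd$.

Now $\mathsf e_d(S)e^{-\varphi(\gamma_d)}$ is the probability that a sum of independent Bernoulli variables, with success probabilities $\lambda_i(S)/(\lambda_i(S)+\gamma_d)$, equals its mean $d$. An integer mean of such a sum is a mode (Darroch, 1964), so this probability is at least $1/(p+1)$. Stirling's formula gives $c_{p,d}=p^{O(1)}\binom pd^{1/2}$. ■

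### A.3 Large Deviations of the Fisher Ratio

Let $t(\gamma)=\hat\mu\cdot m_\gamma$, which decreases strictly from $\sup J$ to zero. Define $\gamma(w)$ by $J(w)=t(\gamma(w))$. With $Q_\gamma=(S+\gamma I)^{-1}$, put
$$\sigma^2(\gamma)=\gamma|m_\gamma|^2\,\frac{\operatorname{tr}\Sigma Q_\gamma Q_{\gamma_d}}{\operatorname{tr}SQ_\gamma Q_{\gamma_d}},\qquad \mathcal A_\gamma=\Big\{1\le \frac{J(w)}{t(\gamma)}\le1+\frac1p,\ \ |P_{\mathcal S}w|\ge\eta|w|\Big\}.$$

**Lemma 8** *Fix $K>1$ and a sufficiently small $\eta>0$. Uniformly in $\gamma\in[1/K,K]$, we have $\mathsf P(\mathcal A_\gamma)=e^{-\mathcal I(\gamma)+o(p)}$.*

*For every $\epsilon>0$ there is $c>0$ such that, for large $p$ and every unit vector $h$, the part of $\mathcal A_\gamma$ on which*
$$|(w-m_\gamma)\cdot h|+|w^T\Sigma w-m_\gamma^T\Sigma m_\gamma-\sigma^2(\gamma)|>\epsilon\tag{6}$$
*has probability at most $e^{-\mathcal I(\gamma)-cp}$. Moreover, with constants independent of $K$,*
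$$\mathsf P(\gamma(w)<1/K)\le C^pK^{-cp},\qquad \mathsf P(\gamma(w)>K)\le C^pK^{-d/2}.\tag{7}$$

**Proof** Write $m=m_\gamma$, $\hat m=m/|m|$ and $A=S-\hat\mu\hat\mu^T/t(\gamma)$. Then $Am=-\gamma m$. The restriction $A_+$ of $A$ to $m^\perp$ is positive semidefinite, and its eigenvalues interlace those of $S$. The forms $A$ and $S$ agree on $E$, so the other $r-1$ eigenvalues of $A$ on $\mathcal S$ are at least a constant $c$ independent of $\gamma$.

*Tails.* If $J(w)\ge t(\gamma)$, then $V_1$ contains a unit vector $u$ with $u^TAu\le0$. This forces $\operatorname{dist}(\hat m,V_1)^2\le C\gamma$. In the other direction, $J(w)\ge|P_V\hat\mu|^2/\|S\|$ and $t(K)\le|\hat\mu|^2/K$. Both bounds in (7) now follow from (4).

*Comparison with a Gaussian.* On $\mathcal A_\gamma$ we have $u^TAu=O(1/p)$ and $|Au|\asymp1$. Also
$$\varrho/|w|+Au=\hat\mu\,(u^TAu)/(u\cdot\hat\mu)=O(1/p).$$
By Lemmas 6 and 7, the density of $u$ on $\mathcal A_\gamma$ is $p^{O(1)}\binom pd^{-1/2}e^{\varphi(\gamma_d)}|Au|^{-d}$.

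Define $\lambda(u)\in[c,Cp]$ by $|Au|^2=\gamma\lambda d/(p-d)$. Partition $\mathcal A_\gamma$ into $p^{O(1)}$ cells on which $\lambda$ is constant up to a factor $1+1/p$. For a given cell, let
$$\xi=\sqrt p\,z\,\hat m+\xi',$$
where $z$ is standard normal and $\xi'$ is an independent centered Gaussian vector in $m^\perp$ with covariance $\Gamma=(I+A_+/\gamma)^{-1}(I+A_+/\lambda)^{-1}$.

The precision matrix of $\xi$ is $\Omega=(I+A/\gamma)(I+A/\lambda)+\hat m\hat m^T/p$. The law $G_\lambda$ of $\xi/|\xi|$ has density $(\det\Omega)^{1/2}(u^T\Omega u)^{-p/2}$. On the cell, $u^T\Omega u=p/(p-d)+O(1/p)$. By interlacing, $\det\Omega=p^{O(1)}\det(I+S/\gamma)\det(I+S/\lambda)$. Dividing the two densities and using Stirling's formula gives
$$\frac{d\mathsf P}{dG_\lambda}=p^{O(1)}e^{-\mathcal I(\gamma)-\mathcal I(\lambda)}\quad\text{on the cell.}\tag{8}$$
Since $\mathcal I\ge0$, the upper bound on $\mathsf P(\mathcal A_\gamma)$ follows.

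*Lower bound.* Take $\lambda=\gamma_d$. The condition on $J$ reads
$$0\le\gamma pz^2-\xi'^TA_+\xi'\le\xi^TS\xi/p .\tag{9}$$
For typical $\xi'$, it holds on an interval of positive values $z\asymp1$ of length at least $c/p$. There, $|P_{\mathcal S}\xi|\ge\eta|\xi|$. Concentration of quadratic forms and interlacing also give
$$|A\xi|^2=\operatorname{tr}(\gamma A_++A_+^2)\Gamma+o(p)=\gamma\gamma_dd+o(p),$$
$$|\xi|^2=\operatorname{tr}(I+A_+/\gamma)\Gamma+o(p)=p-d+o(p).$$
So a subset of $\mathcal A_\gamma$ with $G_{\gamma_d}$-mass at least $c/p$ has $\lambda(u)=\gamma_d(1+o(1))$. On this subset the same division of densities gives $d\mathsf P/dG_{\gamma_d}=e^{-\mathcal I(\gamma)+o(p)}$.

*Concentration.* Let $\epsilon'>0$ be small. By (5), cells with $|1/\lambda-1/\gamma_d|>\epsilon'$ have $\mathcal I(\lambda)\ge cp$. In the other cells, discard an event of $G_\lambda$-probability $e^{-cp}$ so that the relevant linear forms in $\xi'$ are at most $\epsilon'\sqrt p$ and the relevant quadratic forms are within $\epsilon'p$ of their means. By (9),
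$$w=\frac{J(w)\,\xi}{\xi\cdot\hat\mu}=m+\frac{|m|\,\xi'}{\sqrt p\,z}+O(\epsilon'),\qquad \gamma pz^2=\operatorname{tr}A_+\Gamma+O(\epsilon'p).$$
The matrices $\Gamma$ and $\gamma\lambda Q_\gamma Q_\lambda$ differ by a matrix of bounded rank and norm, as do $A_+$ and $S$. The left side of (6) is therefore $O(\epsilon')$. Summing (8) over the cells completes the proof. ■

## Appendix B. Proof of Theorem 2

By passing to subsequences, we may assume either that $d=o(p)$, or that $d\asymp p$ and $\log B=o(p)$. Sections B.1 to B.3 treat the first case. They work inside $\mathcal S$, so $u$ denotes the direction of $P_{\mathcal S}w$ and $V$ denotes $V_1$.

For $\theta\in[0,1]$, put $K_\theta=(1-\theta)I+\theta S$. Let $v_\theta\in e+E$ solve $\Pi K_\theta v_\theta=0$. Since $K_\theta\succeq cI$ as a form on $E$, the path $v_\theta$ is bounded and Lipschitz. For $0<\theta<1$, it is a positive multiple of $m_{(1-\theta)/\theta}$.

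### B.1 A Symmetry That Forces the Ridge Path

Let $\mathcal G$ be the group of linear maps $T$ of $\mathcal S$ with $T^TST=S$, $T^Te=e$ and $\det T=1$. Such a map fixes $v_1$. It acts on $E$ as $S_E^{-1/2}OS_E^{1/2}$, where $O\in SO(r-1)$ and $S_E$ is the compression of $S$ to $E$. Hence $T$ and $T^{-1}$ are bounded Lipschitz functions of $O$.

Given $\epsilon>0$ and a finite set $\mathcal H$ of vectors of norm at most one, call $u$ *bad* if
$$\min_{\theta}\max_{h\in\mathcal H}|(u-(u\cdot e)v_\theta)\cdot h|>\epsilon .$$

**Lemma 9** *Let $F\ge0$ be measurable and invariant under positive scaling, with $0<\int F\,d\mathsf U<\infty$. Let $T$ be Haar distributed on $\mathcal G$, and let $\nu_T(du)\propto F(Tu)\,\mathsf U(du)$. For large $r$, with probability at least $1-e^{-cr}$, we have $\nu_T(\mathrm{bad})\le e^{-cr}$. The constant $c$ and the threshold on $r$ depend only on $\epsilon$, $|\mathcal H|$ and the regularity constants.*

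**Proof** *Localization.* We may assume $\mathcal H\subset\mathcal S$. Let $g_{\theta,h}\in E$ solve $\Pi K_\theta g_{\theta,h}=\Pi h$. These vectors are bounded, and
$$(u-(u\cdot e)v_\theta)\cdot h=u^TK_\theta g_{\theta,h}.\tag{10}$$
Fix a small $\delta>0$ and a grid of values of $\theta$ with mesh $\sqrt\delta$. Let $U$ be the span of $e$ and of all $g_{\theta,h}$ and $Sg_{\theta,h}$ with $\theta$ in the grid and $h\in\mathcal H$. For $z$ in the unit ball of $U$, put
$$\Psi(u)=|P_Uu-z|^2,\qquad Z_\Psi(T)=\int F(Tu)e^{-r\Psi(u)}\,\mathsf U(du).$$
Let $\langle\cdot\rangle$ be the corresponding normalized average, and let $Z_0$ be the integral without $\Psi$. A change of variables gives
$$Z_\Psi(T)=\int F(u)\,|T^{-1}u|^{-r}\exp\big\{-r\Psi(T^{-1}u/|T^{-1}u|)\big\}\,\mathsf U(du).$$
Thus $r^{-1}\log Z_\Psi$ is $C$-Lipschitz in $O$, whatever $F$ is. Concentration on $SO(r-1)$ (Meckes, 2019, Chapter 5) yields
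$$\Pr\big(|\log Z_\Psi-\mathbb E\log Z_\Psi|>sr\big)\le2e^{-cs^2r},\tag{11}$$
and likewise for $Z_0$.

Call $z$ *dominant* if $\mathbb E\log Z_\Psi\ge\mathbb E\log Z_0-\delta r$. If $z$ is not dominant, then with exponentially high probability
$$\nu_T(\Psi\le\delta/4)\le e^{\delta r/4}Z_\Psi/Z_0\le e^{-\delta r/2}.\tag{12}$$
If $z$ is dominant, Jensen's inequality applied to $Z_0/Z_\Psi=\langle e^{r\Psi}\rangle$ gives $\mathbb E\langle\Psi\rangle\le\delta$.

*Integration by parts.* Let $z$ be dominant, let $A$ be in the Lie algebra of $\mathcal G$, and let $f$ be smooth. Replacing $T$ by $Te^{-sA}$ leaves $\mathbb E\langle f\rangle$ unchanged. Substitute $u\mapsto e^{sA}u/|e^{sA}u|$, whose Jacobian is $|e^{sA}u|^{-r}$, and differentiate at $s=0$. This gives
$$\mathbb E\big\langle\nabla f\cdot(Au-(u^TAu)u)\big\rangle=r\,\mathbb E\big\langle(f-\langle f\rangle)\,q^TAu\big\rangle .$$
Here $q$ is $u$ plus the tangential gradient of $\Psi$, so $|q-u|\le2\sqrt\Psi$. No derivative of $F$ occurs.

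Let $g$ be one of the vectors $g_{\theta,h}$ used to define $U$, and let $(b_j)$ be an orthonormal basis of $E$. Apply the identity with $A=(b_jg^T-gb_j^T)S$ and $f=b_j\cdot u$. Summing over $j$ and dividing by $r$ gives, with $\bar u=\langle u\rangle$,
$$\mathbb E\langle g^TSu\rangle=\mathbb E\big\langle(u-\bar u)^T\Pi\,[\,q\,(g^TSu)-Su\,(g\cdot q)\,]\big\rangle+O(1/r).$$

We have $\mathbb E\langle\Psi\rangle\le\delta$ and $e,g,Sg\in U$. At a cost of $O(\sqrt\delta)$, we may therefore replace $q$ by $u$, replace $g^TSu$ and $g\cdot u$ by $g^TSz$ and $g\cdot z$, and drop $\Pi$. Since $\langle(u-\bar u)\cdot u\rangle=1-|\bar u|^2$, the result is
$$a_1\,g^TSz+a_2\,g\cdot z=O(\sqrt\delta+1/r),$$
where
$$a_1=\mathbb E|\bar u|^2,\qquad a_2=\mathbb E\langle(u-\bar u)^TS(u-\bar u)\rangle .$$

Both coefficients are nonnegative and do not depend on $g$. Regularity gives $a_2\ge c(1-a_1)-C\delta$, so $a_1+a_2\ge c$. Take the grid point $\theta$ nearest to $a_1/(a_1+a_2)$. Then
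$$z^TK_\theta g_{\theta,h}=O(\sqrt\delta+1/r)\quad\text{for all }h\in\mathcal H,$$
with a constant independent of the grid. By (10), for small $\delta$ and large $r$, no $u$ with $\Psi(u)\le\delta/4$ is bad.

Cover the unit ball of $U$ by a bounded number of balls of radius $\sqrt\delta/2$. Those with dominant centers contain the projection of no bad point. The others are controlled by (12). ■

### B.2 From the Symmetry to Selected Members

Let $\mathcal H$ depend only on $(\hat\mu,S)$ and the true parameters. Given $(\hat\mu,S)$, we have $Y=\sqrt{n-2}\,S^{1/2}O'$, where $O'$ is a uniform partial isometry onto the range of $S$. Hence $T^TY$ has the same conditional law as $Y$ for every $T\in\mathcal G$.

We may therefore fix $Y$ and replace it by $T^TY$, with $T$ Haar distributed. The candidates are unchanged, and the direction $u$ now receives the scores that $Tu$ had before.

Give each candidate an independent uniform mark, and order candidates by $\ell$ and then by mark. For an initial segment $\mathcal O$ of this order, let $F_{\mathcal O}(u)$ be the probability over the mark that $u$ falls in $\mathcal O$ under the original data. The function $j$ of Lemma 7 is $\mathcal G$-invariant. Under the transformed data, then,
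$$\mathsf P(\mathcal O)=e^{O(d)}Z_0(T),\qquad \mathsf P(\mathrm{bad}\mid\mathcal O)\le e^{O(d)}\nu_T(\mathrm{bad}),$$
where $Z_0$ and $\nu_T$ are formed from $F=F_{\mathcal O}\,j$.

The marks remove atoms, and the measures for different $T$ are comparable within a factor $C^r$. So $\mathbb E\log Z_0$ increases continuously from $-\infty$ to $O(d)$ as $\mathcal O$ grows. Let $c$ be the constant of Lemma 9, and choose $\mathcal O$ with
$$\mathbb E\log Z_0=-\log B+cr/2 .$$
By (11), with high probability $e^{cr/4}\le B\,\mathsf P(\mathcal O)\le e^{3cr/4}$. The pool then meets $\mathcal O$ with probability tending to one, while the expected number of bad candidates in $\mathcal O$ is at most $e^{-cr/4+O(d)}$.

If no such $\mathcal O$ exists, then $B\le e^{cr/2+O(d)}$, and we apply the same count to the whole pool. In both cases the selected member is bad with probability $o(1)$.

Put $\alpha_k=u_k\cdot e$. We have shown that there are random $\theta_1,\dots,\theta_M$ with
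$$\max_{k}\max_{h\in\mathcal H}|(u_k-\alpha_kv_{\theta_k})\cdot h|=o_P(1).\tag{13}$$

### B.3 All Members Share One Ridge Parameter

A mixture of different ridge directions could beat each of them, so we must show that one $\theta$ serves all members. Fix $\rho\in\mathbb R$, and put
$$a=\Pi Se,\qquad b=a-\rho e,\qquad X(V)=b^TP_Ve .$$
Fix $\eta,\epsilon\in(0,1)$. Call a data set *split* if its selected subspace satisfies each of $X>2\eta$ and $X<-2\eta$ with conditional probability above $\epsilon$. We claim that $\Pr(\text{split})\to0$.

*Perturbing the data.* For fixed $s$, let $T_s=I+(s/r)be^T$ and $\mathcal D_s=(T_s^T\hat\mu,T_s^TY)$. This map leaves $e$, $\mathcal S$ and $\Pi Y$ unchanged. It multiplies $\hat\mu$ by $1-s\rho/r$, and it multiplies $y=Y^Te$ by
$$I+\frac sr\Big(\frac{Y^T\Pi Y}{n-2}-\rho I\Big).$$
Given $\hat\mu$ and $\Pi Y$, the vector $y$ is Gaussian, with scalar covariance $\asymp I$ and mean of norm $O_P(\sqrt n)$. Each of the two changes therefore has Kullback–Leibler divergence $O_P(n/r^2)$. The second depends on $\hat\mu$ only through $e$. Hence the laws of $\mathcal D_s$ and $\mathcal D_0$ are within $o(1)$ in total variation.

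The scores of $V$ under $\mathcal D_s$ equal those of $T_sV$ under $\mathcal D_0$. The law $\mathsf P_s$ of $T_sV$ is matrix angular Gaussian (Chikuse, 1990). At a subspace with orthonormal basis $N$, its density with respect to the uniform law is
$$(\det T_s)^{-d}\det\big(N^T(T_sT_s^T)^{-1}N\big)^{-r/2}=e^{sX+o(1)},$$
uniformly, because $d=o(r)$. The perturbation changes $X$ by $O(1/r)$. So if $\mathcal D_s$ is split, the winner under $\mathcal D_0$ of a pool drawn from $\mathsf P_s$ lies in each of $\{X>\eta\}$ and $\{X<-\eta\}$ with probability above $\epsilon$.

*Splitting cannot persist.* Suppose $\mathcal D_s$ is split. Choose an initial segment $\mathcal O$ with $(1-\mathsf P_s(\mathcal O))^B=\epsilon/2$. Then
$$B\,\mathsf P_s(\mathcal O)\le\log(2/\epsilon),\qquad B\,\mathsf P_s(\mathcal O\cap\{X>\eta\})\ge\epsilon/2 .$$
For fixed $s'\ge s+K$, the winner of a pool from $\mathsf P_{s'}$ lies in $\{X<-\eta\}$ only if the pool misses $\mathcal O$ or meets $\mathcal O\cap\{X<-\eta\}$. This has probability at most
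$$\exp(-e^{K\eta/2}\epsilon/2)+e^{-K\eta/2}\log(2/\epsilon),$$
which is below $\epsilon$ for a large constant $K$.

Thus, for any fixed $L$ and large $n$, at most one of $\mathcal D_K,\mathcal D_{2K},\dots,\mathcal D_{LK}$ is split. It follows that $\Pr(\text{split})\le1/L+o(1)$, which proves the claim. Members are conditionally independent, so the probability that one has $X>2\eta$ and another has $X<-2\eta$ tends to zero.

*Identifying the parameter.* By Lemmas 6 and 7, the law of $V'$ given $u$ has density at most $C^d$ with respect to the uniform law. Selection does not alter this conditional law. Since $d=o(r)$, the upper tail of the Beta law gives $|P_{V'}e|=o_P(1)$. Include a multiple of $a$ in $\mathcal H$, and put $\chi(\theta)=a\cdot v_\theta$. Then member $k$ has
$$X=\alpha_k^2(\chi(\theta_k)-\rho)+o_P(1).$$
Letting $\rho$ range over finite grids gives $\alpha_k\alpha_l|\chi(\theta_k)-\chi(\theta_l)|=o_P(1)$.

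Let $\tilde K_\theta$ be the compression of $K_\theta$ to $E$. Then $v_\theta=e-\theta\tilde K_\theta^{-1}a$, so $v_\theta'=-\tilde K_\theta^{-2}a$ and $\chi'(\theta)=-|\tilde K_\theta^{-1}a|^2$. Consequently
$$|v_\theta-v_{\theta'}|^2\le C|\chi(\theta)-\chi(\theta')| .$$
So (13) remains true when every $\theta_k$ is replaced by the parameter of the member with the largest $\alpha_k$.

### B.4 The Error Bound

Put
$$\delta_\theta=\mu-\frac{v_\theta\cdot\mu}{v_\theta^T\Sigma v_\theta}\,\Sigma v_\theta,$$
so that $v_\theta\cdot\delta_\theta=0$. We claim that for some random $\theta$,
$$\max_k|w_k\cdot\delta_\theta|/|w_k|=o_P(1).\tag{14}$$

If $d=o(p)$, apply (13) with a common parameter, together with (3), to the vectors $\delta_\theta$ on finer and finer grids. If $d\asymp p$ and $\log B=o(p)$, take $v_\theta\propto m_{\gamma_d}$. Cover $\{1/K\le\gamma(w)\le K\}$ by $O(p)$ of the shells in Lemma 8. That lemma, (3), (5) and a union bound over the pools then give (14).

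For fixed $\gamma$, independence of $\hat\mu$ and $S$ gives $m_\gamma\cdot\mu=\mu^TQ_\gamma\mu+o_P(1)$. As the path is Lipschitz, $\min_\theta v_\theta\cdot\mu\ge-o_P(1)$. Hence
$$\mathcal E(|\Delta(v_\theta)|)\ge\mathrm{Err}_{\rm R}-o_P(1).$$

*Vote rules.* Translate the class-1 test distribution by $-\delta_\theta$. By (14), this changes each vote with probability $o_P(1)$, whatever its threshold. In the translated problem the Mahalanobis distance between the classes is $|\Delta(v_\theta)|$. Every classifier for that problem has error at least $\mathcal E(|\Delta(v_\theta)|)$.

*Discriminant rules.* Suppose $\log B\le Cp$. By (4) and a net argument, the probability that $w_k/|w_k|$ lies within $\eta$ of the span of the earlier members is at most $B(3/\eta)^MC^p\eta^{p-d}$. This tends to zero for a small fixed $\eta$. So the Gram matrix of the normalized members has least eigenvalue at least $c$ with high probability.

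Therefore (14) holds uniformly over all nonzero $w$ in the span of the members. The Cauchy–Schwarz inequality gives $\Delta(w)\le|\Delta(v_\theta)|+o_P(1)$ on that span. The vector of discriminants is Gaussian with the same covariance in both classes, and its Mahalanobis distance is the maximum of $\Delta$ over the span. This proves the theorem. ■

## Appendix C. Proof of Theorem 3

We choose a large $\Lambda$, then a small $\epsilon$, and finally a small $c_*$.

### C.1 The Model and the Criterion

Take $n_0=n_1$, with $n$ divisible by four. Put $\lambda=\Lambda^3$ and
$$(\tau_0,\tau_1,\tau_2,\tau_3)=(\epsilon,\Lambda,\Lambda^2,\Lambda^4),\qquad (s_0,s_1,s_2,s_3)=(1-3\epsilon^{3/2},\,2\epsilon^{3/2},\,3\epsilon^{3/2},\,4\epsilon^{3/2}).$$
Let $\Sigma$ have eigenvalue $\tau_i$ on a subspace $E_i$. The spaces $E_1$ and $E_3$ are lines, and $\dim E_i/p\to s_i$ for $i=0,2$. Let $\mu\in E_1\oplus E_3$ have squared length $4c_*\tau_is_i$ in $E_i$. Set
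$$\delta=\epsilon/\lambda,\qquad d=\lfloor\delta p\rfloor,\qquad B=\lceil e^{\sqrt\epsilon\,p}\rceil,\qquad M=\lceil1/\epsilon\rceil .$$

Let $\hat\mu+\zeta$ be the difference of class means computed from the first half of each class. Then $\zeta\sim\mathcal N(0,4\Sigma/n)$ is independent of $\hat\mu$. From now on, divide $\mu$, $\hat\mu$, $\zeta$ and $w$ by $2\sqrt{c_*}$.

*Accept* a candidate if both $w\cdot\hat\mu$ and $w\cdot\zeta$ lie in $[\epsilon-\epsilon^2,\epsilon+\epsilon^2]$. Both quantities are linear in the scores. Let $\ell$ be the indicator of rejection.

### C.2 Reduction to a Finite-Dimensional Problem

As $n\to\infty$, we have $|P_{E_i}\hat\mu|^2\to\tau_is_i$ for all $i$. The same holds for $\zeta$ when $i=0,2$, and its other components vanish. These six nonvanishing components are asymptotically orthogonal. Also $\|S-\Sigma\|\le3\sqrt{c_*}\|\Sigma\|$ with high probability. Write
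$$w=\sum_i\tau_i^{-1}P_{E_i}(q_i\hat\mu+z_i\zeta)+\xi_0+\xi_2,\qquad z_1=z_3=0,$$
where $\xi_i\in E_i$ is orthogonal to $\hat\mu$ and $\zeta$. Put $N_i=\tau_i|\xi_i|^2$, with $N_1=N_3=0$.

Up to errors that vanish as $n\to\infty$ and then $c_*\to0$,
$$w\cdot\hat\mu=\sum_is_iq_i=\sum_i\big[s_i(q_i^2+z_i^2)+N_i\big],\qquad w\cdot\zeta=\sum_is_iz_i,\tag{15}$$
$$|w|^2=\sum_i\frac{s_i(q_i^2+z_i^2)+N_i}{\tau_i},\qquad |\varrho|^2=\sum_i\tau_i\big[s_i((1-q_i)^2+z_i^2)+N_i\big].$$
The second equality in (15) is the identity $w\cdot\hat\mu=w^TSw$.

Under $\mathsf U$, the fractions $\omega_i=|\xi_i|^2/|w|^2$ are components of a Dirichlet vector. By Lemmas 6 and 7(ii), the coordinates $(q,z,N)$ therefore have exponential weight $e^{p\mathcal F/2}$, up to normalization, where
$$\mathcal F=\sum_{i=0,2}s_i\log(\omega_i/s_i)+\delta\log(|w|^2/|\varrho|^2).$$
The error in the exponent, divided by $p$, vanishes in the same double limit.

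The set defined by (15) and acceptance is compact. On it, $|w|$ and $|\varrho|$ are bounded away from zero. Every point of it with $N_0,N_2>0$ is a limit of strictly accepted points, as one sees by adjusting $q_0$, $z_0$ and $N_0$. Laplace's method thus shows that, for small $c_*$, an accepted candidate lies in any prescribed neighborhood of the maximizers of $\mathcal F$ with probability tending to one.

Under $\mathsf U$, the directions of $\xi_0$ and $\xi_2$ are uniform given the coordinates. An inner product of fixed size with a prescribed unit vector costs a further exponential factor, with a rate independent of $c_*$. For small $c_*$, the remainders of independent accepted candidates are therefore as nearly orthogonal as we wish.

### C.3 The Maximizers

Fix $\Lambda$ and let $\epsilon\to0$. Put $b=\sum_{i\ge1}[s_i(q_i^2+z_i^2)+N_i]\le2\epsilon$. For $i\ge1$, both $|s_iq_i|$ and $|s_iz_i|$ are at most $\sqrt{s_ib}=o(\epsilon)$. Throughout the feasible set, then,
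$$q_0,z_0=\epsilon+o(\epsilon),\qquad |w|^2=1-b/\epsilon+o(1),\qquad |\varrho|^2\ge\epsilon-o(\epsilon).$$

By Jensen's inequality, the first term of $\mathcal F$ is at most
$$\log(\omega_0+\omega_2)\le-\frac{s_0(q_0^2+z_0^2)}{\epsilon|w|^2}\le-2\epsilon+o(\epsilon).$$
Hence
$$\mathcal F+\delta\log\epsilon\le-2\epsilon+\delta\log(1-b/\epsilon+o(1))+o(\epsilon).$$
A feasible point with $q_i=z_i=0$ for $i\ge1$ and $N_2=\tau_2s_2$ has $\mathcal F+\delta\log\epsilon=-2\epsilon+o(\epsilon)$. Every maximizer therefore has $b=o(\epsilon)$.

The same point, together with $D\ge(\epsilon/2)^{d-1}$ in Lemma 6, shows that acceptance has probability at least $\exp(-Cp\,\epsilon\log(1/\epsilon))$. For small $\epsilon$, every pool thus contains an accepted candidate with high probability. The members are then independent accepted candidates.

At a maximizer, hold the three sums in (15) fixed, with Lagrange multipliers $\nu$, $\chi$ and $\nu'$. Put
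$$\alpha=(1-\delta)/|w|^2,\qquad \beta=\delta/|\varrho|^2,\qquad H_i=\alpha/\tau_i+\beta\tau_i+\chi .$$
With the multipliers suitably normalized, the stationarity equations are
$$H_iq_i=\beta\tau_i+\nu\quad(\text{all }i),\qquad H_iz_i=\nu',\quad H_iN_i=s_i\quad(i=0,2).$$

Since $b=o(\epsilon)$, we have $\alpha\to1$, $\beta\to1/\lambda$ and $N_0=\epsilon+o(\epsilon)$. The equations for $i=0$ give $\nu,\nu'\to1$. Also $\epsilon|w|^2=N_0+2\epsilon^2+o(\epsilon^2)$, so
$$\chi=\frac{s_0}{N_0}-\frac{1-\delta}{\epsilon|w|^2}-\beta\epsilon\to2+\frac1\lambda .$$
For $i\ge1$, it follows that $H_i\to1/\tau_i+\tau_i/\lambda+2+1/\lambda$. Letting $\Lambda\to\infty$ afterwards, we obtain, uniformly over maximizers,
$$(q_1,q_2,z_2,q_3)\to(\tfrac12,\tfrac12,\tfrac12,1).$$

### C.4 Comparison with Ridge

Let $\bar w$ be the average of the members. The coordinates $q_0,z_0$ contribute $O(\epsilon^2)$ to $\bar w^T\Sigma\bar w$. The remainders contribute $O(\epsilon/M)=O(\epsilon^2)$. Hence, in our order of limits,
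$$\epsilon^{-3/2}\Delta(\bar w)^2\to\frac{(2\cdot\frac12+4)^2}{2\cdot\frac14+3(\frac14+\frac14)+4}=\frac{25}6,$$
and $\Delta(\bar w)>0$.

As $c_*\to0$, the ridge direction has $q_i=\tau_i/(\tau_i+\gamma)$, $z=0$ and $N=0$, uniformly in $\gamma$. Dropping its variance in $E_0$ bounds $\epsilon^{-3/2}\Delta(m_\gamma)^2$ by
$$\frac{(2x+4)^2}{2x^2+3y^2+4},\qquad x=q_1/q_3\in[0,1],\quad y=q_2/q_3\in[0,1].$$
If $\gamma\le\Lambda^{3/2}$, then $y\to1$ as $\Lambda\to\infty$, and $(2x+4)^2\le4(2x^2+7)$ on $[0,1]$. If $\gamma>\Lambda^{3/2}$, then $x\to0$. In both cases the ratio is at most $4+o(1)$, which is below $25/6$.

Finally, $\bar x$ is independent of $(\hat\mu,Y)$ because $n_0=n_1$. So $\bar w\cdot(\bar x-(\mu_0+\mu_1)/2)=o_P(1)$, and the zero threshold is asymptotically optimal for $\bar w$. Fix $\Lambda$, $\epsilon$ and $c_*$ so that the strict gap persists and $\sqrt\epsilon<\kappa$. Since $\mathcal E$ is strictly decreasing, the theorem follows. ■

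## Appendix D. Proof of Theorem 4

We have $\mathcal I(\gamma)\ge cp\log(1/\gamma)-Cp$ for small $\gamma$. For $\gamma\le\gamma_d$, we have $\mathcal I(\gamma)\le Cp/\gamma$. Together with $\gamma_d\asymp p/d$ and $d+\log B\asymp p$, these give $\gamma_*\asymp1$. By (3), we may restrict to members with $|P_{\mathcal S}w|\ge\eta|w|$.

*Location of the winner.* Fix a small $\epsilon'>0$. By Lemma 8, (5) and a union bound, with high probability no member has $\gamma(w)<\gamma_*-\epsilon'$.

If $\gamma_*+\epsilon'\le\gamma_d$, then $B\,\mathsf P(\mathcal A_{\gamma_*+\epsilon'})\to\infty$, so each pool meets that event. Otherwise $\gamma_d$ is bounded and $d\asymp p$. A single candidate then already has $\gamma(w)\le\gamma_d+\epsilon'\le\gamma_*+2\epsilon'$ with high probability. In both cases, $|\gamma(w_k)-\gamma_*|\le2\epsilon'$.

*Moments.* On this window, $|\mathcal I(\gamma)-\log B|\le C\epsilon'p$. The expected number of candidates in the corresponding shells that satisfy (6) is at most $p^{O(1)}e^{C\epsilon'p-cp}$. This tends to zero when $\epsilon'$ is small relative to $\epsilon$. Therefore
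$$w_k\cdot h=m\cdot h+o_P(1),\qquad w_k^T\Sigma w_k=m^T\Sigma m+\sigma^2(\gamma_*)+o_P(1)$$
for every bounded $h$ that depends only on the data and the other pools. Taking $h=\mu_i-\bar x$ gives the means. Taking $h=\Sigma w_l$ and then $h=\Sigma m$ gives the covariances between distinct members.

*The variance formula.* We use the standard relation
$$\frac1n\operatorname{tr}\Sigma Q_\gamma-\frac{\mathrm{df}(\gamma)}{n-\mathrm{df}(\gamma)}\to0$$
(Ledoit and Péché, 2011), applied along subsequences on which the spectral distribution of $\Sigma$ converges. By Vitali's theorem it holds locally uniformly in $\gamma>0$, together with its derivative. Both terms are $O(1/\gamma)$ at infinity.

Take divided differences, using $Q_\gamma-Q_{\gamma'}=(\gamma'-\gamma)Q_\gamma Q_{\gamma'}$. This gives
$$\frac{\operatorname{tr}\Sigma Q_{\gamma_*}Q_{\gamma_d}}{\operatorname{tr}SQ_{\gamma_*}Q_{\gamma_d}}=\frac1{(1-d_*/n)(1-d/n)}+o_P(1).$$
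Hence $\sigma^2(\gamma_*)=\sigma_*^2+o_P(1)$, which proves (2). ■
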